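# A RESTARTED CONJUGATE GRADIENT METHOD WITH OPTIMAL COMPLEXITY $O(\varepsilon^{-5/3})$ FOR FUNCTIONS WITH LIPSCHITZ FIRST AND THIRD DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract** Yabe and Sakaiwa (2005) combined the Dai-Yuan conjugate gradient method with the function value term of the modified secant condition, expecting its higher precision to give faster convergence. In this paper, we use the same term to decide when to restart the Dai-Yuan method and where to try a long step. We also add short runs of the method on linear shifts of the objective function. For a possibly nonconvex function which is bounded below and has Lipschitz first and third derivatives, the resulting method finds a point with gradient norm at most $\varepsilon$ in $O(\varepsilon^{-5/3})$ evaluations of the function and its gradient. This removes the logarithmic factor from the known upper bounds for first-order methods. The method needs no Lipschitz constants and can be run with a fixed number of stored vectors. If the Lipschitz third derivative is replaced by a Hölder continuous second or third derivative, the same method attains the corresponding optimal order. Optimality is meant among deterministic first-order methods, for small $\varepsilon$ and unrestricted dimension.

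**Keywords:** Nonlinear programming, nonconvex optimization, conjugate gradient method, modified secant condition, evaluation complexity

## 1. Introduction

We study the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1.1}$$

where $f$ is bounded below, need not be convex, and has an $L$-Lipschitz gradient $g=\nabla f$. An *evaluation* gives $f(x)$ and $g(x)$ at one point. The cost of a method is the number of evaluations needed to find a point with $\|g(x)\|\le\varepsilon$, where $\|\cdot\|$ is the Euclidean norm. Arithmetic is assumed to be exact.

Nonlinear conjugate gradient methods take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.2}$$

with $g_k=g(x_k)$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Dai and Yuan [5] proved global convergence under the Wolfe conditions for the choice

$$\beta_{k+1}^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}, \tag{1.3}$$

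which we call the DY method. Yabe and Sakaiwa [12] added to this denominator a nonnegative multiple of $\max\{\theta_k,0\}$, where

$$\theta_k=6(f(x_k)-f(x_{k+1}))+3(g_k+g_{k+1})^Ts_k. \tag{1.4}$$

This quantity comes from the modified secant condition of Zhang, Deng and Chen [13] and Zhang and Xu [14]. It equals $\frac12\nabla^3f(x_k)[s_k,s_k,s_k]+O(\|s_k\|^4)$, so it gives third-order information at no extra cost. Global convergence was proved in [12], and faster convergence was expected, but no rate was obtained.

How much can such information gain? For $1\le\nu\le3$, consider the condition

$$\|\nabla^mf(x)-\nabla^mf(x')\|\le L_\nu\|x-x'\|^{\nu+1-m}\quad\text{for all }x,x',\qquad m=\lceil\nu\rceil, \tag{1.5}$$

with operator norms and $L_\nu>0$. The values $\nu=1,2,3$ mean that the first, second or third derivative is Lipschitz continuous.

For $\nu=1$ the optimal cost has order $\varepsilon^{-2}$ [3]. Carmon, Duchi, Hinder and Sidford [2] obtained $O(\varepsilon^{-7/4}\log(1/\varepsilon))$ for $\nu=2$ and $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ for $\nu=3$ by an accelerated gradient method. Li and Lin [7] removed the logarithm for $\nu=2$, and Marumo and Takeda [8] treated all $\nu\le2$ by one parameter-free heavy-ball method. Zhou [15] proved deterministic lower bounds of orders $\varepsilon^{-7/4}$ and $\varepsilon^{-5/3}$.

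For $\nu=3$, Xiong, Jerad and Cartis [11] recently gave a parameter-free method, again with logarithmic factors. They left the analysis of nonlinear conjugate gradient methods for future research. The published nonconvex bounds for these methods that we know of, such as [4], do not improve on $\varepsilon^{-2}$.

In this paper, we construct a restarted DY method whose cost under (1.5) is

$$O\left(\Delta L^{1/2}L_\nu^{1/(2\nu)}\varepsilon^{-(3\nu+1)/(2\nu)}\right)+O(\varepsilon^{-1})\qquad(\varepsilon\to0), \tag{1.6}$$

where $\Delta$ is the initial value of $f-\inf f$. The count includes the line searches, and the method does not use $\Delta$, $L$, $L_\nu$ or $\nu$. For $\nu=3$ this closes the logarithmic gap between [2, 11] and [15]. We also show that the first term of (1.6) is optimal for deterministic methods in unrestricted dimension, for every $1<\nu\le3$.

The analyses in [7, 8] work in a ball on which the Hessian is nearly constant. The exponent $5/3$ requires a larger ball, where this fails. Our argument has three parts.

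1. While quantities of the form (1.4) are small *relative to the secant curvature*, the DY method with a checked secant step makes progress at the accelerated rate.
2. When one of them is large, a long step on the corresponding line decreases $f$ substantially.
3. The DY method produces a small average $a$ of gradients, but the gradient at the averaged point may be large. We correct this by applying the method to $f(x)-a^Tx$ and repeating. The bounds on the lengths of these runs decrease geometrically.

Several ideas have earlier sources. Long steps under third-order smoothness are used in [2], and Nesterov [9] bounds the third derivative of a convex function in terms of its Hessian. The trapezoidal error (1.4) is used in [8] to estimate smoothness constants. Our first part is in the spirit of Powell's analysis [10] of quadratic functions. On such functions our average is the known residual smoothing of the linear conjugate gradient method (see [16]). Geometric sequences of subproblems, with quadratic rather than linear terms, are used to make gradients small in [1, 6].

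Section 2 collects identities for the DY method and for (1.4). Section 3 states the new method, Section 4 proves its complexity bound, and Section 5 proves the matching lower bound.

## 2. The Dai-Yuan Method and the Modified Secant Condition

We apply the DY method to $F(x)=f(x)-a^Tx$ for a fixed vector $a$, and write $q_k=g(x_k)-a$. It is convenient to use the normalized form

$$x_{k+1}=x_k+h_kp_k,\qquad \lambda_{k+1}=\frac{p_k^Ty_k}{\|q_{k+1}\|^2},\qquad p_{k+1}=p_k-\lambda_{k+1}q_{k+1}, \tag{2.1}$$

with $\lambda_0=1/\|q_0\|^2$ and $p_0=-\lambda_0q_0$. The vectors $d_k=p_k/\lambda_k$ satisfy (1.2) and (1.3) for $F$.

Let $\eta_k=p_k^Tq_{k+1}$, which vanishes for an exact line search. Induction on (2.1) gives

$$p_k^Tq_k=-1,\qquad p_k^Ty_k=\lambda_{k+1}\|q_{k+1}\|^2=1+\eta_k, \tag{2.2}$$

$$p_k=-\sum_{i=0}^k\lambda_iq_i,\qquad \|p_{k+1}\|^2=\|p_k\|^2+(1-\eta_k)\lambda_{k+1}. \tag{2.3}$$

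Define $J_k=q_{k+1}^Tq_k/h_k$. For $k\ge1$, the relation $p_k=p_{k-1}-\lambda_kq_k$ and (2.2) yield

$$p_k^Ty_{k-1}=\lambda_kh_{k-1}J_{k-1},\qquad p_{k-1}^Ty_k=\lambda_kh_kJ_k+\eta_k-\eta_{k-1}. \tag{2.4}$$

For a quadratic function we have $s_k^Ty_{k-1}=s_{k-1}^Ty_k$, so exact line searches keep $J_k$ constant. For a general function, the failure of this symmetry is measured by (1.4). Indeed, put

$$\theta(u,v)=6(f(u)-f(v))+3(g(u)+g(v))^T(v-u).$$

This number does not change when $f$ is replaced by $F$. With an ordered triple $(u,v,w)$ we associate

$$\begin{aligned}
A&=(v-u)^T(g(v)-g(u)),& B&=(w-u)^T(g(w)-g(u)),\\
P&=(w-u)^T(g(v)-g(u)),& Q&=(v-u)^T(g(w)-g(u)),
\end{aligned}$$

and $E=A+B-P-Q=(w-v)^T(g(w)-g(v))$. The function values cancel around the triangle, and we obtain

$$\theta(u,v)+\theta(v,w)+\theta(w,u)=3(P-Q). \tag{2.5}$$

## 3. New Restarted Conjugate Gradient Method

The method proceeds in *rounds*. Each round has a radius $r>0$ and consists of *cycles* $j=0,1,\ldots$ of the DY method. We set

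$$\gamma=\frac1{200},\qquad \varepsilon_j=\frac{\varepsilon}{5\cdot2^j},\qquad r_j=\frac r{4^j},\qquad H_j=\varepsilon_jr_j,\qquad \mu=\frac{\gamma\varepsilon_0}{r}.$$

These definitions imply

$$\frac1{\varepsilon_jr}\le\frac1{H_j},\qquad \frac{\mu}{\varepsilon_j^2}\le\frac{\gamma}{H_j},\qquad \mu r_j^2\le\gamma H_j. \tag{3.1}$$

Let $c(u,v)=(v-u)^T(g(v)-g(u))+\mu\|v-u\|^2$. We call the pair $(u,v)$ *regular* if

$$c(u,v)\ge0\quad\text{and}\quad|\theta(u,v)|\le\frac{\gamma\|v-u\|}{r}\,c(u,v)+\mu\|v-u\|^2. \tag{3.2}$$

This condition is symmetric in $u$ and $v$, and it holds when $u=v$.

**In both algorithms below, the whole computation stops as soon as an evaluated gradient has norm at most $\varepsilon$.** A cycle starts from a point $z_j$ and a vector $a_j$. It returns one of the results *average*, *descent* and *alarm*.

**Algorithm 3.1** (cycle $j$, with $a=a_j$, $F(x)=f(x)-a_j^Tx$ and $H=H_j$)

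Step0. Set $x_0=z_j$, $\lambda_0=1/\|q_0\|^2$, $p_0=-\lambda_0q_0$, $h_{-1}=H$ and $k=0$.

Step1. If $\|p_k\|\le1/\varepsilon_j$, go to Step2. Otherwise set

$$S_k=\sum_{i=0}^k\lambda_i,\qquad z_{j+1}=\frac1{S_k}\sum_{i=0}^k\lambda_ix_i,\qquad a_{j+1}=\frac1{S_k}\sum_{i=0}^k\lambda_ig(x_i).$$

If $F(z_{j+1})\le F(x_0)-H/4$, return *descent* with $w=z_{j+1}$. If not, return *average* when all pairs $(x_i,z_{j+1})$ are regular, and *alarm* otherwise.

Step2. Compute

$$\tilde x_k=x_k-h_{k-1}p_k,\qquad \kappa_k=\frac{p_k^T(g(x_k)-g(\tilde x_k))}{h_{k-1}},\qquad h_k=\frac1{\max\{\kappa_k,1/H\}},$$

and set $x_{k+1}=x_k+h_kp_k$.

Step3. Return *alarm* unless all pairs among $x_{k-1},\tilde x_k,x_k,x_{k+1}$ are regular (omit $x_{k-1}$ if $k=0$) and

$$|p_k^Ty_k-\kappa_kh_k|\le\sigma_k,\qquad\text{where}\quad\sigma_k=\frac{h_{k-1}+h_k}{8H}. \tag{3.3}$$

Step4. If $F(x_{k+1})\le F(x_0)-H/4$, return *descent* with $w=x_{k+1}$.

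Step5. Compute $\lambda_{k+1}$ and $p_{k+1}$ by (2.1), increase $k$ by one, and go to Step1.

An alarm selects one failed test and reports a *line* and a *base point* on it. For an irregular pair, the line passes through the pair. Its base point is $x_i$ in Step1. In Step3 it is $x_{k-1}$ if the pair contains $x_{k-1}$, and $x_k$ otherwise. For a failure of (3.3), the line has direction $p_k$ and base point $x_k$.

**Algorithm 3.2**

Step0. Given $\varepsilon>0$, $\hat x\in\mathbf R^n$ and $\hat r>0$, set $x=\hat x$ and $r=\hat r$.

Step1. Set $z_0=x$ and $a_0=0$. Run cycles $j=0,1,\ldots$ until one returns *descent* or *alarm*. In the case of *alarm*, go to Step3.

Step2. If $j=0$, set $x^+=w$ and go to Step4. Otherwise find an irregular pair among $(z_j,w)$ and the pairs $(x_i,w)$, where the $x_i$ are the points averaged in cycle $j-1$. Raise an alarm for the line through this pair, with its first member as base point.

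Step3. Let $u$ be the base point and $e$ a unit direction of the reported line. Let $x^+$ be a point with the least value of $f$ among $u\pm400re$ and $u\pm800re$.

Step4. If $f(x^+)\le f(x)-\varepsilon r/20$, the round is *successful*, and we set $x:=x^+$ and $r:=2r$. Otherwise it *fails*, and we set $r:=r/2$. Go to Step1.

Lemma 4.4 will show that the pair sought in Step2 exists.

The sums in Algorithm 3.1 can be accumulated, and old iterates needed for a test can be regenerated by repeating the cycle. This at most triples the number of evaluations. Thus the method can be run with $O(n)$ storage and $O(n)$ arithmetic per evaluation.

For a strictly convex quadratic function no alarm occurs, and cycle $0$ is the linear conjugate gradient method as long as $h_k<H$. In that case $g(z_1)=a_1$, so cycles with $j\ge1$ are never needed.

## 4. Complexity of the Conjugate Gradient Method

The following assumption is in force throughout this section.

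**Assumption 4.1** *The function $f$ is differentiable on $\mathbf R^n$, its gradient is Lipschitz continuous with a constant $L>0$, and $f(\hat x)-\inf f\le\Delta<\infty$.*

We first record a consequence of (3.1) and (3.2). In cycle $j$, let $0<\ell\le2H$ and $t=\gamma\ell/H$. A regular pair with $\|v-u\|\le\ell/\varepsilon_j$ satisfies $\gamma\|v-u\|/r\le t\le1$ and $\mu\|v-u\|^2\le t\ell$. Hence

$$|\theta(u,v)|\le t\left((v-u)^T(g(v)-g(u))+2\ell\right). \tag{4.1}$$

If all three sides of a triangle are such pairs, then (2.5) gives

$$3|P-Q|\le t\,(A+B+E+6\ell). \tag{4.2}$$

We call an iteration of a cycle *complete* if it reaches Step5.

**Lemma 4.2** *Every cycle is well defined and has $\|a_j\|\le\varepsilon/2$. If iteration $k$ is complete, then*

$$h_k=1/\kappa_k,\qquad|\eta_k|\le\sigma_k\le\tfrac14,\qquad\sum_{i=0}^kh_i<H. \tag{4.3}$$

*At Step1, the points $x_0,\ldots,x_k$ satisfy $F(x_i)\le F(x_0)$ and have mutual distances at most $r_j$, and*

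$$\tfrac34S_k\le\|p_k\|^2\le\tfrac54S_k,\qquad S_k=\sum_{i=0}^k\lambda_i. \tag{4.4}$$

*A descent point satisfies $\|w-z_j\|\le2r_j$.*

**Proof.** Assume inductively that $\|a_j\|\le\varepsilon/2$. Then $\|q_k\|>\varepsilon/2$ as long as the computation continues.

Step2 gives $0<h_k\le H$ and $\kappa_kh_k\le1$, so $\sigma_k\le1/4$. If Step3 is passed, then $p_k^Ty_k\le5/4$, and (4.1) with $\ell=h_k$ gives $|\theta_k|\le4\gamma h_k$. Therefore

$$F(x_k)-F(x_{k+1})=h_k\left(1-\tfrac12p_k^Ty_k\right)+\tfrac16\theta_k\ge\tfrac14h_k.$$

If Step4 is also passed, summation gives $\sum_{i\le k}h_i<H$. Thus $h_k=1/\kappa_k$, and (3.3) becomes $|\eta_k|\le\sigma_k$. This proves (4.3) and $\lambda_{k+1}>0$.

The distance bounds follow from $\|s_i\|\le h_i/\varepsilon_j$, and (4.4) follows from (2.3). When an average is formed, we have

$$\|a_{j+1}-a_j\|=\frac{\|p_k\|}{S_k}\le\frac5{4\|p_k\|}<\frac54\varepsilon_j.$$

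Since $a_0=0$ and $\frac54\sum_j\varepsilon_j=\varepsilon/2$, the induction is complete. □

In particular, every complete iteration satisfies the strong Wolfe conditions for $F$. The next lemma shows that a cycle is short. It needs neither convexity nor higher smoothness.

**Lemma 4.3** *Cycle $j$ uses at most $4+18\sqrt{Lr_j/\varepsilon_j}$ evaluations. A round uses at most $C(1+\sqrt{Lr/\varepsilon})$ evaluations, where $C$ is an absolute constant.*

**Proof.** Suppose that iterations $0,\ldots,K$ are complete. For $1\le k\le K$ put

$$M_k=\frac1{\lambda_k}\left(\frac1{h_{k-1}}+\frac1{h_k}\right).$$

We bound $M_k$ in terms of $J_{k-1}$, and then the change of $J_k$ in terms of $M_k$.

(i) Consider the triple $(x_k,x_{k-1},\tilde x_k)$, and write $h=h_{k-1}$. By (2.2), (2.4) and (4.3),

$$A=h(1+\eta_{k-1}),\qquad B=h^2/h_k,\qquad P=h^2\lambda_kJ_{k-1}.$$

Since $\tilde x_k-x_{k-1}=h\lambda_kq_k$, the Lipschitz condition gives

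$$E\le Lh^2\lambda_k^2\|q_k\|^2\le\tfrac54Lh^2\lambda_k.$$

Apply (4.2) with $\ell=2h$. Here $t\le2\gamma$ and $6\ell\le16(A+B)$, so

$$A+B=E+2P+(Q-P)\le E+2P+\tfrac{2\gamma}3\left(17(A+B)+E\right).$$

Moreover $A+B\ge\frac34h^2\lambda_kM_k$. It follows that

$$\tfrac34\left(1-\tfrac{34\gamma}3\right)M_k\le\tfrac54\left(1+\tfrac{2\gamma}3\right)L+2|J_{k-1}|,$$

and hence

$$M_k\le3(L+|J_{k-1}|). \tag{4.5}$$

(ii) Consider the triple $(x_k,x_{k-1},x_{k+1})$. Put $\ell=h_{k-1}+h_k$ and $m=\lambda_kh_{k-1}h_k$, so that $\ell/m=M_k$ and $t=\sigma_k/25$. We have $A+B\le5\ell/4$, and (2.4) gives

$$P=-mJ_{k-1},\qquad\frac{P-Q}m=J_k-J_{k-1}+\frac{\eta_k-\eta_{k-1}}{\lambda_kh_k}.$$

Since $A+B+E=2(A+B)-2P+(P-Q)$ and $t\le1$, inequality (4.2) implies $|P-Q|\le t(5\ell+|P|)$. Using (4.3) and (4.5), we obtain

$$\begin{aligned}
|J_k-J_{k-1}|&\le\frac{\sigma_k}{25}(5M_k+|J_{k-1}|)+(\sigma_k+\sigma_{k-1})M_k\\
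&\le(4\sigma_k+3\sigma_{k-1})(L+|J_{k-1}|).
\end{aligned} \tag{4.6}$$

(iii) We have $\kappa_0\le L\|p_0\|^2=L/\|q_0\|^2$, so $|J_0|=|\eta_0|\,\|q_0\|^2\kappa_0\le L/4$. By (4.3), $\sum_{k=0}^K\sigma_k\le3/8$. Thus (4.6) gives

$$L+|J_k|\le\tfrac54\exp(21/8)L\qquad(0\le k\le K),$$

and (4.5) gives $M_k\le52L$. In particular $\lambda_kh_k\ge1/(52L)$ for $1\le k\le K$. The Cauchy-Schwarz inequality, (4.4) and $\|p_K\|\le1/\varepsilon_j$ now yield

$$\frac{K^2}{52L}\le\left(\sum_{k=1}^K\lambda_k\right)\left(\sum_{k=1}^Kh_k\right)\le\frac{4H}{3\varepsilon_j^2}.$$

Hence $K\le9\sqrt{Lr_j/\varepsilon_j}$. Each iteration, including the last incomplete one, uses at most two evaluations. This proves the first assertion.

If $H_j\le\varepsilon^2/(4L)$, then $\kappa_0\le L/\|q_0\|^2<1/H_j$, so iteration $0$ is not complete. No average is formed at $k=0$, because $\|p_0\|<2/\varepsilon$. Such a cycle is therefore the last of its round. A round thus has at most $2+\max\{0,\log_8(Lr/\varepsilon)\}$ cycles. Since $r_j/\varepsilon_j=5\cdot2^{-j}r/\varepsilon$, summing over $j$ and adding the four trial points proves the second assertion. □

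Next we show that descent in a cycle with $j\ge1$ always reveals an irregular pair.

**Lemma 4.4** *The pair required in Step2 of Algorithm 3.2 exists. Moreover, in a round starting from $x$, the base point $u$ of any alarm satisfies $f(u)\le f(x)+H_0$, and the points in the failed test lie within distance $2r$ of $u$.*

**Proof.** Suppose that cycle $j$ returns *average*. Let $F$, $H$ and $x_i$ belong to this cycle, and write $z=z_{j+1}$. We denote the mean over $i$ with weights $\lambda_i/S_k$ by $\langle\cdot\rangle$, so that $\langle x_i\rangle=z$.

For a regular pair $(z,v)$ with $\|v-z\|\le r_j$, relations (3.1) and (3.2) give

$$\begin{aligned}
f(v)-f(z)-g(z)^T(v-z)&=\tfrac12\left(c(z,v)-\mu\|v-z\|^2\right)-\tfrac16\theta(z,v)\\
&\ge\tfrac13c(z,v)-\gamma H.
\end{aligned} \tag{4.7}$$

Put $V=\langle c(z,x_i)\rangle\ge0$. Averaging (4.7) over $v=x_i$ gives

$$\tfrac13V-\gamma H\le\langle F(x_i)\rangle-F(z)\le F(x_0)-F(z)<\tfrac14H.$$

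Therefore

$$V\le H,\qquad F(z)\le F(x_0)+\gamma H. \tag{4.8}$$

Now suppose that cycle $j+1$ returns *descent* at $w$, and that $(z,w)$ and all pairs $(x_i,w)$ are regular. Put

$$W=c(z,w)\ge0,\qquad X=(a_{j+1}-g(z))^T(w-z).$$

For the triples $(z,x_i,w)$ we have $\langle P\rangle=X$, $\langle Q\rangle=0$ and $\langle c(x_i,w)\rangle=V+W-X$. By Lemma 4.2, their sides have lengths at most $r_j$, $r_j/2$ and $3r_j/2$. Averaging (2.5) and using (3.1) and (3.2), we get

$$3X\le2\gamma(2V+2W-X)+\tfrac72\gamma H.$$

Hence $X\le2\gamma(V+W+H)\le2\gamma(W+2H)$. By (4.7),

$$f(w)-f(z)-a_{j+1}^T(w-z)\ge\tfrac13W-\gamma H-X\ge-5\gamma H=-\frac H{40}.$$

On the other hand, descent in cycle $j+1$ means that the left side is at most $-H_{j+1}/4=-H/32$. This contradiction proves the first assertion.

By (4.8), we have $f(z_{j+1})\le f(z_j)+\|a_j\|r_j+\gamma H_j$. A base point $u$ is one of the iterates present at Step1 of some cycle $j$, so Lemma 4.2 gives $f(u)\le f(z_j)+\|a_j\|r_j$. Since $a_0=0$,

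$$f(u)-f(x)\le\frac\varepsilon2\sum_{j\ge1}r_j+\gamma\sum_{j\ge0}H_j=\frac{\varepsilon r}6+\frac{\varepsilon r}{875}\le H_0.$$

The distance assertion follows from Lemma 4.2 and from $\|s_k\|,\|\tilde x_k-x_k\|\le r_j$. □

Higher smoothness enters only through the following modulus. For $u\in\mathbf R^n$ and a unit vector $e$, let $\varphi(t)=f(u+te)$. Its derivative is Lipschitz continuous, so $\varphi''$ exists almost everywhere. Define

$$\omega(\rho)=\sup_{u,e}\ \inf_{b_0,b_1\in\mathbf R}\ \operatorname*{ess\,sup}_{|t|\le\rho}|\varphi''(t)-b_0-b_1t|. \tag{4.9}$$

Thus $\omega$ measures how far $f$ is from a cubic polynomial along segments. It is nondecreasing, and $\omega(\rho)\le L$.

**Lemma 4.5** *If $\rho\,\omega(\rho)\le\varepsilon/4$, then no round with $r\le\rho/800$ fails.*

**Proof.** Descent in cycle $0$ decreases $f$ by at least $H_0/4=\varepsilon r/20$. It remains to treat an alarm, with base point $u$ and direction $e$. Put $R=400r$. By Lemma 4.4, it suffices to show that $\varphi(t)\le\varphi(0)-2H_0$ for some $t\in\{\pm R,\pm2R\}$. We assume the contrary and show that the test which raised the alarm was in fact satisfied.

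We have $\omega(2R)\le\varepsilon/(3200r)<\mu/3$. Choose $b_0,b_1$ such that

$$|\varphi''(t)-b_0-b_1t|\le\mu/3\quad\text{for almost all }|t|\le2R.$$

For either choice of sign, Taylor's formula gives

$$-6H_0<2\varphi(\mp R)+\varphi(\pm2R)-3\varphi(0)\le3b_0R^2\pm b_1R^3+\mu R^2.$$

Since $6H_0=1200\mu r^2\le\mu R^2$, we obtain $|b_1|R\le3b_0+2\mu$.

Let $m(I)$ be the mean of $\varphi''$ over an interval $I\subset[-2r,2r]$. Then

$$m(I)+\mu\ge b_0+\tfrac23\mu-2r|b_1|\ge\left(\tfrac13R-2r\right)|b_1|\ge\frac{r|b_1|}{2\gamma}. \tag{4.10}$$

(i) Let $v,v'$ be the points of the line corresponding to the left and right ends of $I$. If $I$ has length $\delta$ and midpoint $\bar t$, then

$$c(v,v')=\delta^2(m(I)+\mu)\ge0,\qquad\theta(v,v')=6\int_I(t-\bar t)\varphi''(t)\,dt.$$

By (4.10),

$$|\theta(v,v')|\le\tfrac12|b_1|\delta^3+\tfrac12\mu\delta^2\le\frac{\gamma\delta}rc(v,v')+\mu\delta^2.$$

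So every pair on the line within distance $2r$ of $u$ is regular.

(ii) Suppose that the alarm came from (3.3). We may take $e=p_k/\|p_k\|$. Put $\ell=h_{k-1}+h_k$, $I_1=[-h_{k-1}\|p_k\|,0]$ and $I_2=[0,h_k\|p_k\|]$. Then $\kappa_k=\|p_k\|^2m(I_1)$ and $p_k^Ty_k=h_k\|p_k\|^2m(I_2)$. Using (4.10) for $I_1$, and then (3.1) and $\kappa_kh_k\le1$, we have

$$\begin{aligned}
|p_k^Ty_k-\kappa_kh_k|&\le h_k\|p_k\|^2\left(\tfrac12|b_1|\ell\|p_k\|+\mu\right)\\
&\le\frac{\gamma\ell\|p_k\|}r\left(\kappa_kh_k+\mu h_k\|p_k\|^2\right)+\mu h_k\|p_k\|^2\\
&\le\frac{\gamma\ell}H(1+\gamma)+\frac{\gamma\ell}H\le\sigma_k.
\end{aligned}$$

So (3.3) holds. In both cases we have a contradiction. □

We can now prove the main theorem.

**Theorem 4.6** *Let Assumption 4.1 hold, and let $\rho>0$ be any number with $\rho\,\omega(\rho)\le\varepsilon/4$. Then Algorithm 3.2 finds a point with $\|g(x)\|\le\varepsilon$ after at most*

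$$C\left(\frac{\Delta\sqrt L}{\varepsilon^{3/2}\sqrt\rho}+\frac{\sqrt{L\Delta}}\varepsilon+\sqrt{\frac{L\hat r}\varepsilon}+\log\Big(2+\frac\varepsilon{L\hat r}\Big)\right) \tag{4.11}$$

*evaluations, where $C$ is an absolute constant.*

**Proof.** In this proof, $C$ denotes various absolute constants. Since $\omega\le L$, we may replace $\rho$ by $\max\{\rho,\varepsilon/(4L)\}$. Put $r_*=\rho/800$ and $N(r)=1+\sqrt{Lr/\varepsilon}$. Then

$$N(r)\le81\sqrt{Lr/\varepsilon}\qquad\text{for }r>r_*/2. \tag{4.12}$$

By Lemma 4.3, it suffices to bound the sum of $N(r)$ over any finite initial sequence of rounds. As $N(r)\ge1$, this also proves termination. Step4 of Algorithm 3.2 shows that the radii of the successful rounds have sum at most $20\Delta/\varepsilon$.

(i) *Successful rounds with $r>r_*/2$.* By (4.12), $N(r)\le Cr\sqrt{L/(\varepsilon\rho)}$. Their total is therefore bounded by the first term of (4.11).

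(ii) *Successful rounds with $r\le r_*/2$.* By Lemma 4.5, the radius after a failure exceeds $r_*/2$. Hence these rounds form an initial sequence with radii $\hat r,2\hat r,4\hat r,\ldots$, each at most $20\Delta/\varepsilon$. Those with $Lr\le\varepsilon$ contribute at most $C\log(2+\varepsilon/(L\hat r))$. The others contribute at most $C\sqrt{L\Delta}/\varepsilon$, by summing a geometric series.

(iii) *Failed rounds and the round in which the computation stops.* Between two such rounds with the same radius $r$ there is a successful round with radius $r/2$. If $r>\hat r$, there is also one before the first such round. Since $N(r)\le2N(r/2)$, the rounds matched in this way contribute at most twice the total of (i) and (ii).

For each radius $r\le\hat r$, at most one round remains unmatched. The failed ones have $r>r_*$, so by (4.12) they contribute at most $C\sqrt{L\hat r/\varepsilon}$. The stopping round, if unmatched, contributes at most $N(\hat r)$.

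Adding these bounds gives (4.11). □

**Corollary 4.7** *Let Assumption 4.1 hold, and let (1.5) hold for some $\nu\in[1,3]$. Then (4.11) is valid with its first term replaced by*

$$\Delta L^{1/2}L_\nu^{1/(2\nu)}\varepsilon^{-(3\nu+1)/(2\nu)}.$$

*For $\nu=1,2,3$ this term equals, respectively,*

$$\Delta L^{1/2}L_1^{1/2}\varepsilon^{-2},\qquad\Delta L^{1/2}L_2^{1/4}\varepsilon^{-7/4},\qquad\Delta L^{1/2}L_3^{1/6}\varepsilon^{-5/3}.$$

**Proof.** In (4.9), take $(b_0,b_1)=(0,0)$ if $\nu=1$, $(\varphi''(0),0)$ if $1<\nu\le2$, and $(\varphi''(0),\varphi'''(0))$ if $2<\nu\le3$. In each case $\omega(\rho)\le L_\nu\rho^{\nu-1}$. Apply Theorem 4.6 with $\rho=(\varepsilon/(4L_\nu))^{1/\nu}$. □

## 5. Optimality of the Complexity Bound

For $\nu=1$ the exponent in Corollary 4.7 is optimal by [3], and for $\nu=2,3$ by Zhou [15]. We give a short proof which also covers the Hölder classes and the dependence on the constants. It uses the zero-chain technique of [3], with a chain of blocks in the spirit of [15].

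We need the following fact ([3], proof of Proposition 1). Let a deterministic first-order method, a differentiable function $f$ on $\mathbf R^m$ and an integer $N$ be given. Then there is an $(m+N)\times m$ matrix $U$ with orthonormal columns with the following property. If $x^1,\ldots,x^N$ are the first evaluation points of the method for $x\mapsto f(U^Tx)$, then the sequence $\xi^l=U^Tx^l$ is *zero-respecting*. This means that a coordinate of $\xi^l$ can be nonzero only if it is nonzero in $\nabla f(\xi^{l'})$ for some $l'<l$.

**Theorem 5.1** *Let $1<\nu\le3$ and $\Delta,L,L_\nu>0$, and let $\varepsilon>0$ be sufficiently small in terms of these numbers. For every deterministic first-order method defined in all dimensions, there are a dimension $n$ and a function satisfying (1.5) and Assumption 4.1 with $\hat x=0$, on which the method needs at least*

$$c\,\Delta L^{1/2}L_\nu^{1/(2\nu)}\varepsilon^{-(3\nu+1)/(2\nu)}$$

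*evaluations to find a point with $\|g(x)\|\le\varepsilon$. Here $c>0$ is an absolute constant.*

**Proof.** Let $K,T\ge1$ be integers. Define a symmetric matrix $M$ of order $3K$ by

$$\xi^TM\xi=\|\xi\|^2+K^2\sum_{i=1}^{3K-1}(\xi_{i+1}-\xi_i)^2.$$

Then $I\preceq M\preceq5K^2I$. Since $M$ is strictly diagonally dominant with nonpositive off-diagonal entries, $M^{-1}$ has nonnegative entries.

Let $w$ be the $j$th column of $M^{-1}$. Its entries sum to one. Summing the first $i<j$ equations for $w$ gives $K^2(w_{i+1}-w_i)=\sum_{l\le i}w_l$, and hence $w_i\le w_{i+1}\le(1+3/K)w_i$. The symmetric statement holds to the right of $j$. Thus $w_j\ge1/(3K)$, and all entries of $M^{-1}$ are at least $c_0/K$, where $c_0=\exp(-9)/3$.

Let $u$ and $v$ be the unit vectors with entries $K^{-1/2}$ on the first $K$ and the last $K$ coordinates, respectively. It follows that

$$u^TM^{-1}u,\quad u^TM^{-1}v,\quad v^TM^{-1}v\ \in[c_0,1]. \tag{5.1}$$

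Put $\delta=c_0/5$ and $\chi(t)=2+\arctan t$. Fix a nondecreasing $C^\infty$ function $\psi$ which equals $0$ for $t\le0$ and $1$ for $t\ge\delta$. For $x=(x_1,\ldots,x_T)$ with blocks $x_i\in\mathbf R^{3K}$, define

$$\Phi(x)=\sum_{i=1}^T\left(\tfrac12x_i^TMx_i-\psi(v^Tx_{i-1})\chi(u^Tx_i)\right),$$

where $\psi(v^Tx_0)$ is read as $1$. Then $\Phi(0)-\inf\Phi\le4T$.

The nonquadratic terms depend on mutually orthogonal subspaces. Therefore the derivatives of orders $2$, $3$ and $4$ of their sum are bounded by an absolute constant $C_1$. Consequently $\nabla\Phi$ is Lipschitz continuous with constant $(5+C_1)K^2$, and $\Phi$ satisfies (1.5) with constant $2C_1$.

(i) *If $\|\nabla\Phi(x)\|\le\delta$, then $v^Tx_T\ge\delta$.* Suppose that $\psi(v^Tx_{i-1})=1$. The $i$th block of the gradient gives

$$\|Mx_i-\alpha u-\beta v\|\le\delta,\qquad\text{with }\alpha=\chi'(u^Tx_i)>0\text{ and some }\beta\ge0.$$

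If $v^Tx_i<\delta$, then (5.1) yields $c_0(\alpha+\beta)<2\delta$, that is, $\alpha+\beta<2/5$. Then $|u^Tx_i|\le2/5+\delta<1$, so $\alpha>1/2$, which is a contradiction. Hence $v^Tx_i\ge\delta$, and the claim follows by induction on $i$.

(ii) *The first $TK$ points of a zero-respecting sequence satisfy $v^Tx_T=0$.* Order the coordinates block by block. Call the positions $K+1,\ldots,2K$ of each block *middle* coordinates. If $x$ vanishes from a middle coordinate onward, then $\nabla\Phi(x)$ vanishes after that coordinate, because $M$ is tridiagonal and $\psi(0)=\psi'(0)=0$. By induction, the $l$th point vanishes from the $l$th middle coordinate onward for $l\le TK$. This proves the claim.

Finally set $f(x)=(\varepsilon\rho/\delta)\Phi(x/\rho)$, where

$$\rho=\left(\frac{2C_1\varepsilon}{\delta L_\nu}\right)^{1/\nu},\qquad K=\left\lfloor\sqrt{\frac{\delta L\rho}{(5+C_1)\varepsilon}}\right\rfloor,\qquad T=\left\lfloor\frac{\delta\Delta}{4\varepsilon\rho}\right\rfloor.$$

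Since $\nu>1$, we have $K,T\ge1$ for small $\varepsilon$. The function $f$ satisfies Assumption 4.1 and (1.5) with the prescribed constants, and so does $x\mapsto f(U^Tx)$. By (i) and (ii), the gradient norm exceeds $\varepsilon$ at the first $TK$ evaluation points. The number $TK$ is at least an absolute constant times $\Delta\sqrt L\,\varepsilon^{-3/2}\rho^{-1/2}$, which proves the theorem. □

## 6. Conclusion

We have used the function value term of the modified secant condition to control restarts and long steps of the DY method. For functions which are bounded below and have Lipschitz first and third derivatives, the resulting method attains the deterministic dimension-free complexity $\Theta(\Delta L^{1/2}L_3^{1/6}\varepsilon^{-5/3})$ as $\varepsilon\to0$. Without any change, it is optimal in the same sense for functions with a Lipschitz gradient in each class (1.5) with $1<\nu\le3$.

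These results concern Algorithm 3.2, and they give no rate for the unrestarted method of [12]. The numerical constants were chosen to keep the proofs short, and no numerical experiments have been made. A practical choice of these constants remains to be studied.
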